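# Operator Learning without Time Stamps for Functional Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the stationary law of a single observation determines the transition operator of a nonlinear functional autoregressive model. For linear operators, and for unstructured nonlinear ones, it does not. We show that for bounded Urysohn operators it typically does.

Let the noise be a continuous Gaussian field of full support on $[0,1]^d$, and consider continuous kernels that are $C^1$ in $\tanh x\in[-1,1]$. Suppose that the true kernel satisfies an explicit nondegeneracy condition, which holds on a residual set. Then the stationary law determines the noise covariance. It also determines the operator, among all kernels of the class, up to an affine symmetry of that law. For isotropic noise with strictly decreasing correlation, at most $2^d d!$ operators share the law. This bound is attained, and generically the operator is unique. A parallel result holds within the Hammerstein operators with injective integral part and strictly increasing bounded activation. For nondegenerate kernels, an estimator that ignores time order is consistent over compact classes, up to the same symmetries.

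## 1 Introduction

Operator learning forecasts a spatial field by fitting the map from one observation to the next. Suzuki and Terada (2026) [11] studied this problem through the nonlinear functional autoregressive (NFAR) model on $D:=[0,1]^d$,
$$X_{t+1}(u)=\Psi_0(X_t)(u)+\xi_t(u),\qquad u\in D,\ t\in\mathbb N, \tag{1.1}$$
with Gaussian noise $\xi_t$. They gave conditions for exponential $\beta$-mixing, with Hammerstein operators as an example. They also bounded the generalization error of a neural estimator when $\Psi_0$ is a Urysohn operator, that is, an integral over $v$ of a function of $(u,v,x(v))$.

Their estimator is trained on the pairs $(X_t,X_{t+1})$. Such pairs are unavailable if measurement destroys the specimen, if each system is seen once, or if the sampling interval far exceeds the mixing time. One then has only a sample from the stationary law $\pi$. In this work, we ask whether $\pi$ determines $\Psi_0$.

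The two most familiar settings suggest that it cannot. If $\Psi_0=A$ is linear and $\pi=N(0,\Sigma)$, then $A\Sigma^{1/2}O\Sigma^{-1/2}$ has the same stationary law for every rotation $O$ of finitely many eigenvectors of $\Sigma$. If $\Psi_0$ is unrestricted, it can be composed with any $\pi$-preserving map.

Earlier positive results therefore use further information. Botvinick-Greenhouse, Martin and Yang [3] pass to time-delay coordinates, which require time stamps. Recke et al. [8] treat linear vector autoregressions with non-Gaussian errors and a graphical structure. For finite-dimensional diffusions, Zweig et al. [12] use interventions, and Schwank and Drton [9] recover nonparametric drifts by exploiting a causal structure. We know of no such result for functional autoregressions.

We show that, for a bounded and nondegenerate kernel, the Urysohn form itself supplies the missing information. The noise covariance may be unknown, and no graph, intervention or mixing condition is used. The proof has three parts:

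1. Boundedness separates the noise from the signal.
2. The convex geometry of the range of $\Psi_0$ forces any competing operator to differ from $\Psi_0$ only by a relabelling of sites and values.
3. Gaussian tails force that relabelling to be affine.

The first part is a standard device in deconvolution with unknown noise level; see Schwarz and Van Bellegem (2010) [10]. The closest precedent for the second is the theorem of Lachapelle et al. (2023) [6], which identifies additive decoders up to permutations and blockwise maps. That theorem concerns finitely many blocks and compares Hessians of diffeomorphisms. Here there is a continuum of blocks, and the competing operator need not be injective.

## 2 Notation and assumptions

Let $I:=[-1,1]$. The process takes values in $C(D)$. The $\xi_t$ are i.i.d. centered Gaussian fields with continuous paths, and $\xi_t$ is independent of $X_1,\dots,X_t$. A *covariance* always means the covariance kernel of such a field. That of $\xi_t$ is $k_0$, and $r_0$ is the corresponding correlation function.

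Let $\mathcal K$ be the Banach space of continuous functions $\psi(u,v,s)$ on $D\times D\times I$ with continuous $\partial_s\psi$, normed by $\|\psi\|_\infty+\|\partial_s\psi\|_\infty$. Define
$$\Psi_\psi(x)(u):=\int_D\psi\big(u,v,\tanh x(v)\big)\,dv,\qquad x\in C(D).$$
The coordinate $s=\tanh x$ restricts only the behaviour of the kernel as $x\to\pm\infty$.

A probability measure $\pi$ is *invariant for* $(\Psi,k)$ if $\pi=(\Psi_\#\pi)*N(0,k)$. The operators below are continuous and have relatively compact range, so invariant laws exist by the Krylov–Bogolyubov argument. We do not need them to be unique.

Let $G(\pi)$ be the group of maps
$$Sx=a\cdot(x\circ\omega)+b\qquad\text{with }S_\#\pi=\pi,$$
where $\omega$ is a homeomorphism of $D$, $a,b\in C(D)$, and $a$ has no zeros. Replacing $\Psi$ by $\Psi\circ S$ with $S\in G(\pi)$ leaves $\pi$ invariant.

Finally, let $V(\psi)$ be the closed linear span in $C(D\times I)$ of the functions $\psi(u,\cdot,\cdot)$, $u\in D$, together with the functions of $v$ alone.

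## 3 Main results

The following assumption is used throughout.

**Assumption 3.1.** $\iint k_0\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$ on $D$.

Equivalently, the noise has full support in $C(D)$. This is the sup-norm version of the dense-range assumption in [11]. It holds for Matérn and squared-exponential covariances.

### 3.1 Identification of Urysohn operators

Let $\Psi_0=\Psi_{\psi_0}$ with $\psi_0\in\mathcal K$.

**Assumption 3.2.**

(a) There is a strictly convex $\varphi\in C^1(I)$ such that $\alpha(v)s$ and $\alpha(v)\varphi(s)$ belong to $V(\psi_0)$ for all $\alpha\in C(D)$.

(b) For every $(v,s)\in D\times I$, the function $\partial_s\psi_0(\cdot,v,s)$ is not identically zero.

Part (a) says that two features of the input at each site can be read, approximately and linearly, from the noiseless output.

**Theorem 3.1 (Identification from the stationary law).** Suppose that Assumptions 3.1 and 3.2 hold, and let $\pi$ be invariant for $(\Psi_0,k_0)$. Let $\psi_1\in\mathcal K$ and the covariance $k_1$ be arbitrary. If $\pi$ is invariant for $(\Psi_{\psi_1},k_1)$, then
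$$k_1=k_0\qquad\text{and}\qquad\Psi_{\psi_1}=\Psi_0\circ S\quad\text{for a unique }S\in G(\pi).$$
Moreover, each $S\in G(\pi)$ is determined by its homeomorphism $\omega$, which satisfies $r_0(\omega u,\omega v)=r_0(u,v)$.

In particular, $\Psi_0$ is determined exactly if $r_0$ has no symmetry. For isotropic noise we can list all solutions. Write $\operatorname{osc}=\max-\min$, and put
$$\operatorname{wid}(u):=\int_D\operatorname{osc}_s\psi_0(u,v,s)\,dv.$$

**Corollary 3.1.** Suppose that Assumption 3.1 holds and that $k_0(u,v)$ is a strictly decreasing function of $|u-v|$. Let $\pi$ be invariant for $(\Psi_0,k_0)$.

(i) Under Assumption 3.2, the operators $\Psi_\psi$, $\psi\in\mathcal K$, that admit $\pi$ as an invariant law for some covariance are exactly the $\Psi_0\circ S$, $S\in G(\pi)$. Their number divides $2^d d!$.

(ii) This number is one if, in addition, $\operatorname{wid}$ is preserved by no nontrivial symmetry of the cube.

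(iii) The kernels $\psi_0$ that satisfy Assumption 3.2 and the condition in (ii) form a residual subset of $\mathcal K$.

**Example 3.1 (Two channels suffice).** Let
$$\psi_0(u,v,s)=f_1(u-v)\,s+f_2(u-v)\,s^2,\qquad f_j(h)=e^{-j|h|^2}.$$
Part (b) of Assumption 3.2 is clear. By the Hahn–Banach theorem, part (a) holds if $f_1*\nu_1+f_2*\nu_2=0$ on $D$ forces $\nu_1=\nu_2=0$, for signed measures $\nu_j$ on $D$.

Such an identity extends to $\mathbb R^d$ by analyticity. Fourier transformation then shows that $\nu_2$ is a nonzero multiple of $f_2*\nu_1$. So $\nu_2$ has an analytic density and compact support. Hence $\nu_2=0$, and then $\nu_1=0$.

This operator commutes with the symmetries of the cube. For isotropic noise, averaging an invariant law over these symmetries gives an invariant $\pi$ with $|G(\pi)|=2^d d!$. Thus the bound in Corollary 3.1(i) is attained.

**Example 3.2 (Some nondegeneracy is needed).** Let the noise be isotropic. Let $\psi_0(u,v,s)=\chi(v)s$, where $\chi\ne0$ is continuous and supported in the interior of $D$. Under $\pi$, the field is the noise plus an independent random constant, so it is spatially stationary. All small translates of $\chi$ therefore give distinct operators with the same invariant law.

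Assumption 3.2 is compatible with the mixing conditions of [11]. Let $Q$ be the covariance operator of the noise. By Assumption 3.1, $Q$ is injective and the functions $k_0(u,\cdot)$ span a dense subspace of $C(D)$. Applying $Q$ to $\psi_0$ in the variable $u$ thus preserves Assumption 3.2. It yields an operator $Q\circ m_0$ with $m_0$ bounded, as in [11].

### 3.2 Identification of Hammerstein operators

An operator with one channel violates Assumption 3.2(a). It can still be identified within its own class. Let $\mathcal M$ be the set of operators
$$\Psi(x)(u)=c(u)+\int_D f(u,v)\,\tau(v,x(v))\,dv$$
with $c,f,\tau$ continuous, such that

- the integral operator with kernel $f$ is injective on $L^\infty(D)$;
- each $\tau(v,\cdot)$ is an increasing homeomorphism from $\mathbb R$ onto $(-1,1)$.

**Theorem 3.2 (Hammerstein operators).** Suppose that Assumption 3.1 holds and that $\Psi_0,\Psi_1\in\mathcal M$. If $\pi$ is invariant for both $(\Psi_0,k_0)$ and $(\Psi_1,k_1)$, then $k_1=k_0$ and $\Psi_1=\Psi_0\circ S$ for some $S\in G(\pi)$. For noise as in Corollary 3.1, there are at most $2^{d+1}d!$ such operators.

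The weights and the activation are both unknown here, and neither has to be differentiable.

### 3.3 Estimation from unordered observations

Let $X_1,X_2,\dots$ be a stationary ergodic sequence with marginal law $\pi$. Independent snapshots are one example.

For a finitely supported signed measure $\ell$ on $D$, write $\ell(x):=\int x\,d\ell$ and $k(\ell,\ell):=\iint k\,d\ell\,d\ell$. Let $\ell_1,\ell_2,\dots$ enumerate those with rational sites, rational weights and total variation at most one. Define the loss
$$L_n(\psi,k):=\sum_{j\ge1}2^{-j}\left|\frac1n\sum_{t=1}^n\Big\{e^{i\ell_j(X_t)}-e^{-k(\ell_j,\ell_j)/2}\,e^{i\ell_j(\Psi_\psi(X_t))}\Big\}\right|^2 .$$
It does not depend on the order of the data. Losses that measure the failure of stationarity appear in [3] and in Lorch, Krause and Schölkopf (2024) [7].

Let $\Theta$ be a set of pairs $(\psi,k)$, with $\psi\in\mathcal K$ and $k$ a covariance, that is compact in the sup norm and contains $(\psi_0,k_0)$. Let $\Theta_n$ be sets of pairs, each a continuous kernel and a covariance, whose sup-norm Hausdorff distance to $\Theta$ tends to zero. For instance, the kernels may be ReLU networks approximating a Hölder ball of order greater than one.

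Let $(\hat\psi_n,\hat k_n)$ be a measurable $1/n$-minimizer of $L_n$ over $\Theta_n$, and put
$$e_n:=\|\hat k_n-k_0\|_\infty+\inf_{S\in G(\pi)}\ \sup_{x\in C(D)}\big\|\Psi_{\hat\psi_n}(x)-\Psi_0(Sx)\big\|_\infty .$$

**Theorem 3.3 (Consistency).** Suppose that Assumptions 3.1 and 3.2 hold and that $\pi$ is invariant for $(\Psi_0,k_0)$.

(i) $e_n\to0$ almost surely.

(ii) Suppose further that the data are independent or exponentially $\beta$-mixing. Let $\vartheta\mapsto(\psi_\vartheta,k_\vartheta)$ be real-analytic in the sup norm on an open set $O\subset\mathbb R^p$, with every $\psi_\vartheta\in\mathcal K$ and every $k_\vartheta$ a covariance. If $\Theta_n=\Theta$ is the image of a compact set $\Xi\subset O$, then $e_n=O_P(n^{-c})$ for some $c>0$.

The exponent in (ii) is not explicit, and we claim no rate over nonparametric classes. Both Assumption 3.2 and the class $\mathcal M$ require the range of the operator to be infinite-dimensional. Operators of finite rank are not covered.

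## Appendix: Proofs

We use two facts on Gaussian measures [2]. The support of a centered Gaussian measure is the closure of its Cameron–Martin space, and shifts by elements of that space preserve null sets.

### A.1 The Gaussian part

**Lemma A.1.** Let $\mu_0*\gamma_0=\mu_1*\gamma_1$ on $C(D)$ or $\mathbb R^m$, where the $\mu_i$ have bounded support and the $\gamma_i$ are centered Gaussian. Then $\gamma_0=\gamma_1$ and $\mu_0=\mu_1$.

*Proof.* For a continuous linear functional $\ell$, the common log-Laplace transform at $t\ell$ is $\frac12t^2\operatorname{Var}_{\gamma_i}(\ell)+O(|t|)$ as $t\to\infty$. Hence $\gamma_0=\gamma_1$. Dividing characteristic functions gives $\mu_0=\mu_1$. ∎

Now let $\pi$ be invariant for $(\Psi_0,k_0)$ and $(\Psi_1,k_1)$, as in Theorem 3.1 (with $\Psi_1:=\Psi_{\psi_1}$) or Theorem 3.2. We record four consequences.

**(F1)** We have $k_1=k_0=:k$ and $(\Psi_0)_\#\pi=(\Psi_1)_\#\pi=:\mu$. Gluing along $\mu$ gives random elements $X,Y$, each with law $\pi$, such that $\Psi_0(X)=\Psi_1(Y)$ a.s.

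**(F2)** The law $\pi$ has full support. Hence $R:=\operatorname{supp}\mu$ is the closure of the range of $\Psi_0$, and also of the range of $\Psi_1$.

**(F3)** For $v_1\ne v_2$, the covariance matrix $\Sigma$ of the noise at these sites is invertible. The pair $(X(v_1),X(v_2))$ is $N(0,\Sigma)$ plus an independent bounded vector $M$. Its density is therefore
$$p(y)=\exp\{-\tfrac12y^\top\Sigma^{-1}y+\Lambda(y)\},\qquad \Lambda(y)=\text{const}+\log\mathbb E\,e^{y^\top\Sigma^{-1}M-\frac12M^\top\Sigma^{-1}M},$$
and $\Lambda$ is globally Lipschitz. Similarly, $\tanh X(v)$ has a positive, continuous and bounded density on $(-1,1)$.

**(F4)** If $S\in G(\pi)$, Lemma A.1 applied to $S_\#\pi=\pi$ gives
$$k(v,v')=a(v)a(v')\,k(\omega v,\omega v'),\qquad S(R)=R.$$
Since $a$ has constant sign, $\omega$ preserves $r_0$. Also $|a|$ is determined by $\omega$, and $b$ is determined by $(a,\omega)$ through the mean of $\pi$.

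The next lemma uses the familiar invariance of odds ratios under transformations of the margins.

**Lemma A.2 (Rigidity).** Let $D_0\subset D$ be dense. Suppose that for each $v\in D_0$ there are a point $\omega v\in D$ and a homeomorphism $h_v$ of $\mathbb R$ with $X(v)=h_v(Y(\omega v))$ a.s. Then $X=SY$ a.s. for some $S\in G(\pi)$, and $\Psi_1=\Psi_0\circ S$.

*Proof.* The map $\omega$ is injective. Otherwise some pair $(X(v_1),X(v_2))$ would lie on the graph of a function, contrary to (F3).

Fix $v_1\in D_0$, and choose $v_2\in D_0\setminus\{v_1\}$ with $k(v_1,v_2)\ne0$. Write $h_i=h_{v_i}$. Let $p$ be the density of $(X(v_1),X(v_2))$ and $p'$ that of $(Y(\omega v_1),Y(\omega v_2))$.

The density of a joint law with respect to the product of its margins is invariant under coordinatewise homeomorphisms. These densities are continuous, so for all $y,t$,
$$\frac{p(h_1(y),h_2(t))\,p(h_1(0),h_2(0))}{p(h_1(y),h_2(0))\,p(h_1(0),h_2(t))}=\frac{p'(y,t)\,p'(0,0)}{p'(y,0)\,p'(0,t)}.$$
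Take logarithms and use (F3). For fixed $y$ and $t\to\infty$,
$$\eta\,\{h_1(y)-h_1(0)\}\{h_2(t)-h_2(0)\}=\eta'\,yt+O(1),$$
where $\eta=-(\Sigma^{-1})_{12}\ne0$ and $\eta'$ is the corresponding constant for $p'$.

Take $y=1$. Since $|h_2(t)|\to\infty$, we get $\eta'\ne0$, and $h_2(t)/t$ has a finite nonzero limit. For general $y$, dividing by $t$ then shows that $h_1$ is affine.

Thus $X(v)=a(v)Y(\omega v)+b(v)$ a.s. for $v\in D_0$, with $a(v)\ne0$. Lemma A.1 gives $k(v,v')=a(v)a(v')k(\omega v,\omega v')$ on $D_0\times D_0$.

It remains to extend $\omega,a,b$ to $D$. The function
$$\delta(v,v'):=\{2-2|r_0(v,v')|\}^{1/2}$$
is the $L^2$ distance, modulo sign, between the standardized noise variables at $v$ and $v'$. By Assumption 3.1 it is a metric. It is continuous, so it induces the topology of the compact set $D$. The map $\omega$ preserves $\delta$. It therefore extends to an isometry of $(D,\delta)$ into itself, which is onto by compactness.

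Next, $|a(v)|=\{k(v,v)/k(\omega v,\omega v)\}^{1/2}$ extends continuously. When $|v-v'|$ is below a fixed threshold, both $k(v,v')$ and $k(\omega v,\omega v')$ are positive. So $a$ has constant sign. Finally, $b(v)=\mathbb EX(v)-a(v)\mathbb EY(\omega v)$ extends continuously.

Path continuity now gives $X=SY$ a.s., so $S\in G(\pi)$. Then $\Psi_1(Y)=\Psi_0(SY)$ a.s., and (F2) gives $\Psi_1=\Psi_0\circ S$. ∎

### A.2 Localization

In Sections A.2 and A.3 we work in the setting of Theorem 3.1. Put $Z:=\tanh X$ and $W:=\tanh Y$.

**Lemma A.3.** There are Borel maps $\omega:D\to D$ and $H:D\times I\to I$ such that, for a.e. $v$,
$$Z(v)=H(v,W(\omega v))\quad\text{a.s.}$$
The image of Lebesgue measure under $\omega$ is absolutely continuous.

*Proof. Step 1: an isometry between the two models.* Let $\mathcal B$ be $L^1(D;C(I))$ modulo functions of $v$ alone. It is a Banach space under
$$\|g\|_{\mathcal B}:=\int_D\operatorname{osc}_s g(v,s)\,dv.$$
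We choose representatives with $g(v,0)=0$. For Borel $z:D\to I$, put
$$J_g(z):=\int_D\Big\{g(v,z(v))-\min_s g(v,s)\Big\}dv .$$
This is 1-Lipschitz in $g\in\mathcal B$.

For finitely supported $\ell$, let $\psi_i^\ell(v,s):=\int\psi_i(u,v,s)\,\ell(du)$. A Borel selection of maximizers can be approximated in measure by continuous functions with values in $(-1,1)$. So (F2) gives, for $i=0,1$,
$$\max_R\ell=\int_D\max_s\psi_i^\ell(v,s)\,dv,\qquad \min_R\ell=\int_D\min_s\psi_i^\ell(v,s)\,dv. \tag{A.1}$$
Hence $T\psi_0^\ell:=\psi_1^\ell$ is a well-defined linear isometry. It extends to the closure $\mathcal V$ of $\{\psi_0^\ell\}$ in $\mathcal B$.

Call $(z,y)=(\tanh x,\tanh x')$ a *matched pair* if $\Psi_0(x)=\Psi_1(x')$. For every matched pair,
$$J_g(z)=J_{Tg}(y)\qquad\text{for all }g\in\mathcal V. \tag{A.2}$$
Indeed, for $g=\psi_0^\ell$ both sides equal $\ell(\Psi_0(x))-\min_R\ell$, and the general case follows by continuity.

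By Assumption 3.2(a) and approximation in $L^1$, the space $\mathcal V$ contains $\alpha(v)s$ and $\alpha(v)\varphi(s)$ for all $\alpha\in L^\infty(D)$. Write $T_\alpha$ for the image of $\alpha(v)s$ under $T$.

*Step 2: a kernel for $T_\alpha$.* For Borel $A\subset D$, let $o_A(w):=\operatorname{osc}_sT_{1_A}(w,s)$. Since $T$ is an isometry, $\int o_A=2|A|$. For disjoint $A,A'$ we have $o_{A\cup A'}\le o_A+o_{A'}$ a.e. The two sides have the same integral, so equality holds a.e.

Thus $(A,B)\mapsto\int_Bo_A\,dw$ is a finite positive measure in each argument separately. Such a set function extends to a Borel measure $\rho$ on $D\times D$ [4, Appendix 8]. Its first margin is $2\,dv$, and its second is absolutely continuous. Write $\rho(dv,dw)=2\,dv\,\rho_v(dw)$.

Let $A_n(v)$ be the dyadic cube of generation $n$ that contains $v$. With $0/0:=0$, put
$$q_n(v,w,s):=\frac{T_{1_{A_n(v)}}(w,s)}{o_{A_n(v)}(w)},\qquad q:=\limsup_nq_n .$$
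These functions are Borel and bounded by one. If $y:D\to I$ is Borel and $A$ is a union of cubes of generation $n$, then
$$\int_{A\times B}q_n(v,w,y(w))\,d\rho=\int_BT_{1_A}(w,y(w))\,dw .$$
So $q_n(v,w,y(w))$ is a bounded martingale under $\rho$, and it converges to $q(v,w,y(w))$. Passing to the limit, and approximating $\alpha$ in $L^1$ by dyadic step functions, we obtain
$$\int_BT_\alpha(w,y(w))\,dw=\int_{D\times B}\alpha(v)\,q(v,w,y(w))\,d\rho \tag{A.3}$$
for all $\alpha\in L^\infty(D)$ and all Borel $B$ and $y$.

*Step 3: monotonicity.* Let $(z,y)$ and $(\tilde z,\tilde y)$ be matched pairs, and set
$$\Delta(v,w):=q(v,w,y(w))-q(v,w,\tilde y(w)).$$
Apply (A.2) with $g=\alpha(v)s$ to both pairs, subtract, and use (A.3). Since $\alpha$ is arbitrary,
$$z(v)-\tilde z(v)=2\int\Delta(v,w)\,\rho_v(dw)\qquad\text{for a.e. }v. \tag{A.4}$$

Next fix a Borel set $A$, and let
$$g(v,s):=1_A(v)\{\varphi(s)-\varphi'(z(v))\,s\}.$$
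Define $\tilde g$ in the same way from $\tilde z$. By convexity, $J_g(z)=0=J_{\tilde g}(\tilde z)$. By (A.2), for a.e. $w$ the point $y(w)$ minimizes $Tg(w,\cdot)$, and $\tilde y(w)$ minimizes $T\tilde g(w,\cdot)$.

We have $\tilde g-g=\alpha(v)s$ with $\alpha=1_A\{\varphi'(z)-\varphi'(\tilde z)\}$. Adding the two minimality inequalities gives
$$T_\alpha(w,y(w))\ge T_\alpha(w,\tilde y(w))\qquad\text{for a.e. }w.$$
By (A.3), the function $\{\varphi'(z(v))-\varphi'(\tilde z(v))\}\Delta(v,w)$ has nonnegative $\rho$-integral over every rectangle $A\times B$. Since $\varphi'$ is strictly increasing,
$$\{z(v)-\tilde z(v)\}\,\Delta(v,w)\ge0\qquad\rho\text{-a.e.} \tag{A.5}$$

*Step 4: only one site contributes.* Apply Step 3 to $(Z,W)$ and an independent copy $(\tilde Z,\tilde W)$. For each $v$ we have $Z(v)\ne\tilde Z(v)$ a.s. So (A.5) and Fubini's theorem show that, for a.e. $v$ and $\rho_v\otimes\rho_v$-a.e. $(w_1,w_2)$,
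$$\Delta(v,w_1)\,\Delta(v,w_2)\ge0\qquad\text{a.s.}$$
If $w_1\ne w_2$, then by (F3) the law of $(W(w_1),\tilde W(w_1),W(w_2),\tilde W(w_2))$ is equivalent to Lebesgue measure on $I^4$. Exchanging the last two coordinates reverses the sign of the product. The product therefore vanishes a.e., so at least one of $q(v,w_1,\cdot)$ and $q(v,w_2,\cdot)$ is a.e. constant.

Let $N_v$ be the set of $w$ for which $q(v,w,\cdot)$ is not a.e. constant. We have shown that the product of $\rho_v|_{N_v}$ with itself is carried by the diagonal. Hence $\rho_v|_{N_v}=m(v)\delta_{\omega v}$, where $m$ and $\omega$ can be taken Borel. Equation (A.4) becomes
$$Z(v)-\tilde Z(v)=2m(v)\,\Delta(v,\omega v)\qquad\text{a.s.}$$
In particular $m(v)>0$ for a.e. $v$. Integrating out the independent copy gives $H$, which we truncate to $I$.

Finally, the image of $2m(v)\,dv$ under $\omega$ is dominated by the second margin of $\rho$. This proves the last assertion. ∎

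### A.3 Regularity of the relabelling

**Lemma A.4.** Let $g:D\times I\to\mathbb R$ be Borel, with $|g(w,s)|$ bounded by an integrable function of $w$. If $\int_Dg(w,W(w))\,dw=0$ a.s., then $g(w,\cdot)$ is a.e. constant for a.e. $w$.

*Proof.* Let $\xi\sim N(0,k)$. Since $\pi=\mu*N(0,k)$, there is $x_0\in C(D)$ such that
$$\int_D g\big(w,\tanh(x_0(w)+\xi(w))\big)\,dw=0\quad\text{a.s.}$$
This remains true when $x_0$ is shifted by any element of the Cameron–Martin space.

Put $g^*(w,t):=\mathbb E\,g(w,\tanh(t+\xi(w)))$, which is continuous in $t$. Taking expectations gives $\int g^*(w,x(w))\,dw=0$ for a dense set of $x\in C(D)$. By dominated convergence, the same holds for all bounded Borel $x$.

Taking $x=t1_B$, with $t$ rational and $B$ Borel, shows that $g^*(w,\cdot)$ is constant for a.e. $w$. Gaussian convolution is injective on bounded functions, and the claim follows. ∎

**Lemma A.5.** For a.e. $v$, the function $H(v,\cdot)$ agrees a.e. with a homeomorphism of $I$.

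*Proof. Step 1: an identity for the kernels.* Disintegrate Lebesgue measure along $\omega$ as $\int\lambda_w\,dw$, where $\lambda_w$ is a finite measure carried by $\omega^{-1}(w)$. By Lemma A.3, almost surely
$$\int_D\psi_1(u,w,W(w))\,dw=\Psi_0(X)(u)=\int_D\!\int\psi_0\big(u,v,H(v,W(w))\big)\,\lambda_w(dv)\,dw .$$
Apply Lemma A.4 to the difference of the integrands, for a countable dense set of $u$. For a.e. $w$ we obtain $c_w\in C(D)$ such that
$$\psi_1(\cdot,w,s)=c_w+\int\psi_0\big(\cdot,v,H(v,s)\big)\,\lambda_w(dv)\qquad\text{for a.e. }s. \tag{A.6}$$

*Step 2: $\lambda_w$ is a multiple of a point mass.* Put $s=W(w)$ in (A.6) and use Lemma A.3. For a.e. $w$, the random element $\int\psi_0(\cdot,v,Z(v))\lambda_w(dv)$ lies a.s. on the compact $C^1$ curve
$$\Gamma_w:=\psi_1(\cdot,w,I)-c_w\subset C(D).$$
By (F2) and approximation in $L^1(\lambda_w)$, the same is true with $Z$ replaced by any Borel $z:D\to I$.

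Suppose that $D$ splits into Borel sets $A_1,A_2$ of positive $\lambda_w$-measure. Put
$$\Gamma^i(s):=\int_{A_i}\psi_0(\cdot,v,s)\,\lambda_w(dv).$$
Then $\Gamma^1(s_1)+\Gamma^2(s_2)\in\Gamma_w$ for all $s_1,s_2\in I$.

By Assumption 3.2(a), both $s$ and $\varphi(s)$ are uniform limits of functions $\ell(\Gamma^i(s))+\text{const}$. As $1,s,\varphi$ are linearly independent, neither curve $\Gamma^i$ lies in a line. So the derivatives $\dot\Gamma^1(s_1)$ and $\dot\Gamma^2(s_2)$ are linearly independent for some interior $s_1,s_2$.

Choose a bounded linear map $P:C(D)\to\mathbb R^2$ that keeps them independent. By the inverse function theorem, $P\Gamma_w$ has nonempty interior. This is impossible for a $C^1$ curve.

It follows that, for a.e. $v$ and $w=\omega v$, we have $\lambda_w=j\delta_v$ with $j>0$. Then (A.6) reads
$$\psi_1(\cdot,w,s)=c_w+j\,\psi_0(\cdot,v,H(v,s))\qquad\text{for a.e. }s. \tag{A.7}$$

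*Step 3: $H(v,\cdot)$ has no folds.* By Assumption 3.2(a), the map $s\mapsto\psi_0(\cdot,v,s)$ is injective. It is thus a homeomorphism of $I$ onto a compact set. So (A.7) shows that $H(v,\cdot)$ has a continuous version $H_v$, for which (A.7) holds at every $s$.

Given $s_0$, choose $u$ with $\partial_s\psi_0(u,v,H_v(s_0))\ne0$, using Assumption 3.2(b). Inverting $\psi_0(u,v,\cdot)$ locally in (A.7) shows that $H_v$ is differentiable at $s_0$.

Suppose that $H_v'(s_0)=0$ at an interior point. For each $\varepsilon>0$ and all small $t>0$,
$$\mathbb P\big(|Z(v)-H_v(s_0)|\le\varepsilon t\big)\ge\mathbb P\big(|W(w)-s_0|\le t\big)\ge ct,$$
with $c>0$ independent of $\varepsilon$. This contradicts the boundedness of the density of $Z(v)$ in (F3).

By Rolle's theorem, $H_v$ is therefore injective. It is onto $I$ because the support of $Z(v)$ is $I$. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.1

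*Proof of Theorem 3.1.* By Lemmas A.3 and A.5, Lemma A.2 applies with $h_v=\tanh^{-1}\circ H_v\circ\tanh$. Together with (F1), this gives $k_1=k_0$ and $\Psi_1=\Psi_0\circ S$.

By Assumption 3.2(a), $\Psi_0(x)$ determines $\int\alpha(v)\tanh x(v)\,dv$ for every $\alpha\in C(D)$. So $\Psi_0$ is injective and $S$ is unique.

By (F4), it remains to exclude an element $Sx=b-x$ of $G(\pi)$. For such an element $R=b-R$, so $\max_R\ell+\min_R\ell=\ell(b)$. By (A.1) and continuity, the functional
$$\Phi(g):=\int_D\{\max_sg(v,s)+\min_sg(v,s)\}\,dv$$
is then linear on $V(\psi_0)$.

Subtract an affine function from $\varphi$ so that $\varphi(\pm1)=0$. Then $\Phi(s)=0$ and $\Phi(\varphi)=\min\varphi<0$. For large $t$ the function $\varphi(s)+ts$ is increasing, so $\Phi(\varphi+ts)=0$. This contradicts linearity. ∎

*Proof of Corollary 3.1.* (i) For $S\in G(\pi)$, (F4) shows that $\omega$ is a Euclidean isometry of the cube and that $a\equiv\pm1$. By Theorem 3.1, $G(\pi)$ is isomorphic to a subgroup of the symmetry group of the cube, which has order $2^dd!$.

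Conversely, each $\Psi_0\circ S$ has a kernel in $\mathcal K$. To see this, substitute $w=\omega v$ and note that $\tanh(\pm x+b)$ is a smooth function of $\tanh x$ on $I$.

(ii) By (A.1), $\operatorname{wid}(u)$ is the length of the range of $y(u)$ over $y\in R$. Since $S(R)=R$ and $|a|=1$, we get $\operatorname{wid}\circ\,\omega=\operatorname{wid}$. So $\omega$ is the identity, and hence so is $S$.

(iii) Polynomials are dense in $\mathcal K$. Let $\psi$ be a polynomial of degree less than $N$ in $u_1$, and let $g(v,s)$ be a polynomial. Taking $N$-th differences in $u_1$ shows that
$$g\in V(\psi+\varepsilon u_1^Ng)\qquad\text{for all }\varepsilon\ne0.$$
Hence each open set $\{\psi:\operatorname{dist}(g,V(\psi))<1/m\}$ is dense. Intersecting over $m$ and over rational polynomials $g$ shows that $V(\psi)=C(D\times I)$ on a residual set. There Assumption 3.2(a) holds with $\varphi(s)=s^2$.

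Assumption 3.2(b) is an open condition by compactness. It is dense because it holds for $\psi+\varepsilon u_1^Ns$.

Finally, fix a nontrivial symmetry $\omega$ of the cube. The condition $\operatorname{wid}\circ\,\omega\ne\operatorname{wid}$ is open. Under Assumption 3.2(b), $\operatorname{wid}$ is positive on an open set, hence at some point $u^*$ with $\omega u^*\ne u^*$. Take a continuous $\chi\ge0$ with $\chi(u^*)=1$ and $\chi(\omega u^*)=0$. Multiplying the kernel by $1+\varepsilon\chi(u)$ changes $\operatorname{wid}(u^*)$ but not $\operatorname{wid}(\omega u^*)$. So the condition is dense. ∎

### A.5 Proof of Theorem 3.2

Write $\Psi_i(x)=c_i+F_i[\tau_i(\cdot,x(\cdot))]$, and let $\mathbb B$ be the unit ball of $L^\infty(D)$. The set $F_i\mathbb B$ is compact in $C(D)$, and the functions $\tau_i(\cdot,x(\cdot))$ are $L^1$-dense in $\mathbb B$. So (F2) gives
$$c_0+F_0\mathbb B=R=c_1+F_1\mathbb B .$$
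A bounded set has at most one center of symmetry. Hence $c_0=c_1$ and $F_0\mathbb B=F_1\mathbb B$. By injectivity, $F_0^{-1}F_1$ is a surjective linear isometry of $L^\infty(D)$.

By the Banach–Stone theorem, this isometry is an algebra automorphism followed by multiplication by a Borel sign $\epsilon(v)$. Every automorphism of the Lebesgue measure algebra is induced by a nonsingular Borel map $\omega$ [5, §15.C]. Therefore $F_0^{-1}F_1z=\epsilon\cdot(z\circ\omega)$.

The identity $\Psi_0(X)=\Psi_1(Y)$ and Fubini's theorem now give, for a.e. $v$,
$$\tau_0(v,X(v))=\epsilon(v)\,\tau_1(\omega v,Y(\omega v))\qquad\text{a.s.}$$
Lemma A.2 applies with $h_v=\tau_0(v,\cdot)^{-1}\circ\{\epsilon(v)\tau_1(\omega v,\cdot)\}$. By (F4), an element of $G(\pi)$ is determined by $\omega$ and the sign of $a$. For noise as in Corollary 3.1, this gives the bound $2^{d+1}d!$. ∎

### A.6 Proof of Theorem 3.3

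Let $L$ be defined as $L_n$ is, with averages replaced by expectations under $\pi$. Then $L(\psi_0,k_0)=0$.

Conversely, let $\psi\in\mathcal K$ and let $k$ be a covariance with $L(\psi,k)=0$. At any finite set of rational sites, the characteristic functions of $\pi$ and $((\Psi_\psi)_\#\pi)*N(0,k)$ then agree near the origin. Both are entire, so they agree everywhere, and $\pi$ is invariant for $(\Psi_\psi,k)$. By Theorem 3.1, $k=k_0$ and $\Psi_\psi=\Psi_0\circ S$ with $S\in G(\pi)$.

Thus $e_n$ is at most the distance from $(\hat\psi_n,\hat k_n)$ to any such zero of $L$, in the norm $\|\psi\|_\infty+\|k\|_\infty$. Both $L_n^{1/2}$ and $L^{1/2}$ are 1-Lipschitz in this norm.

(i) The ergodic theorem, the Lipschitz bound and compactness give
$$\sup_{\Theta\cup\Theta_n}|L_n^{1/2}-L^{1/2}|\to0\quad\text{a.s.}$$
Since $\Theta_n$ contains points tending to $(\psi_0,k_0)$, it follows that $L(\hat\psi_n,\hat k_n)\to0$. Every subsequence of the estimators has a limit point in $\Theta$, and that point is a zero of $L$. Hence $e_n\to0$.

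(ii) The covariance inequality for bounded mixing variables gives $\mathbb E|L_n^{1/2}-L^{1/2}|^2\le C/n$, uniformly on $\Xi$. Summing over a net of mesh $n^{-1/(p+2)}$ and using the Lipschitz bound yields
$$\sup_\Xi|L_n^{1/2}-L^{1/2}|=O_P(n^{-1/(p+2)}).$$
So $L(\hat\vartheta_n)=O_P(n^{-2/(p+2)})$, where $\hat\vartheta_n\in\Xi$ is a parameter of the estimator.

The $\ell_j$ have total variation at most one. The terms of $L$ therefore extend holomorphically near each point of $O$, with bounds uniform in $j$, and $L$ is real-analytic on $O$. The Łojasiewicz inequality [1] gives $c_1,c_2>0$ such that
$$L(\vartheta)\ge c_1\operatorname{dist}\big(\vartheta,L^{-1}(0)\big)^{c_2}\qquad\text{for all }\vartheta\in\Xi.$$
The parametrization is Lipschitz on a neighbourhood of $\Xi$, so $e_n=O_P(n^{-c})$ with $c=2/\{c_2(p+2)\}$. ∎
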